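# Learning with Strangers: Secure Cooperation Without Shared Conventions in Tie-Free Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm should protect itself against hostile associates and reach the Pareto frontier with willing ones. The second property is usually proved only in self play, where shared code lets the players tell each other what they want. We show that two players can do without shared code. Call an algorithm *cooperative* if, after any history, it regains its mixed maximin value against every associate and regains Pareto efficiency with its own copy, both measured over windows of about $t/\ln t$ rounds. Given a countable family of algorithms, such as all programs, and a tolerance $\eta>0$, we construct one algorithm that is secure up to $\eta$ in all two-player games. In every such game without payoff ties, it is also efficient up to $\eta$, on average over these windows, with itself and with every cooperative member of the family. It is not told which member it faces. If the members observe only their own actions and noise-free payoffs, so does our algorithm. The proof shows that a cooperative associate cannot hide its preferences: a linear program recovers its payoff matrix, up to a positive affine transformation, from the outcomes it accepts. For players who know their own matrices and observe actions, we show that the result fails with pure-strategy security, with payoff ties, and with three players.

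## 1 Introduction

Following Axelrod [3], Crandall and Goodrich [7] ask two things of a learning algorithm. It should be *secure* against antagonistic associates, and it should be *efficient* with associates who are inclined to cooperate. They want both from an agent that sees only its own actions and payoffs. Their formal definition of efficiency, like most in the literature, covers only self play. The original requirement is much stronger, since an agent's associates are often built by other designers.

There are two obstacles to meeting it. First, algorithms that are efficient in self play can rely on incompatible conventions. The behavior by which one says "I prefer this outcome" may mean the opposite to another. Second, the learner cannot see whether it has succeeded. Efficiency depends on the associate's payoffs, which are hidden, so trying conventions until one works is not yet an algorithm.

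In this paper, we remove both obstacles for two players. Fix a countable family of algorithms and a tolerance $\eta>0$. We construct an algorithm, SCOUT (*S*atisficing *CO*operation by *U*tility *T*ests), with three properties:

1. It is secure up to $\eta$, with respect to the mixed maximin value, in every two-player game and against every associate (Theorem 1).
2. In every game without payoff ties, it learns the normalized payoff matrix of any cooperative associate from the family (Theorem 2).
3. In those games, it is efficient up to $\eta$ with each such associate and with itself (Theorem 3).

Here "cooperative" means secure and efficient in self play, with both properties recovering after any history. It does not require the associate to minimize regret, best respond, or follow any particular protocol.

The main idea is that the associate's security makes its preferences identifiable. An efficient algorithm must reach agreement with copies of itself whatever their payoffs are. A learner can therefore pose as a copy with invented payoffs. Nearly zero-sum inventions drive the associate to every corner of the set where it earns exactly its maximin value, and security keeps it from going further. This exposes a hyperplane, whose normal is the associate's payoff matrix. The associate may also enforce false boundaries of the same shape. We tell them apart by proving that its worst joint action is the unique one that it can be made to play least.

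Crandall and Goodrich describe security and efficiency as competing goals, and settle for the pure-strategy maximin value. With unfamiliar associates, the stronger form of security turns out to help cooperation. If associates are only required to secure the pure-strategy value, then no learner can cooperate with all of them, at least when they know their own matrices and observe actions (Theorem 4).

Our results are asymptotic and assume noise-free payoffs. Efficiency is measured over long windows, and we make no claims about computation or learning speed.

Section 2 gives definitions and reviews earlier work. Section 3 shows what an associate reveals. Section 4 describes SCOUT, and Section 5 proves its properties. Section 6 gives the impossibility results, and Section 7 concludes.

## 2 Background and Related Literature

### 2.1 Terms and Definitions

Two players, each with at least two actions, repeatedly and simultaneously choose a joint action from $A=A_1\times A_2$. Let $K=|A|$. Their payoffs are given by matrices $u,w\in[0,1]^A$. A matrix is *tie-free* if its entries are distinct, and a game is tie-free if all its matrices are. Almost every game is tie-free.

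An *outcome* is a distribution $x\in\Delta(A)$, and it pays $u\cdot x$ and $w\cdot x$. We identify a joint action with the outcome concentrated on it. The mixed maximin values are $v_1(u)$ and $v_2(w)$. We write $\|\cdot\|$ for the maximum norm. Unless noted otherwise, our learner is player 1. The other seat is symmetric.

We consider two information models.

- In the *minimal* model, which is that of [7], an algorithm knows its number of actions and observes its own actions and payoffs.
- In the *informed* model, it also knows its seat and its own matrix, and it observes joint actions.

In neither model does it observe the associate's payoffs. An algorithm specifies a mixed action after every history, including histories that it would not itself produce.

### 2.2 Measures of Solution Quality

**Definition 1.** *(Gap, shortfall, defect)* For an outcome $x$, let
$$\operatorname{gap}_{u,w}(x)=\max_{x'\in\Delta(A)}\min\{u\cdot(x'-x),\;w\cdot(x'-x)\},$$
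$$s_1(x)=(v_1(u)-u\cdot x)_+,\qquad s_2(x)=(v_2(w)-w\cdot x)_+ .$$
The *defect* $D_{u,w}(x)$ is the largest of these three numbers.

The gap is zero exactly when $x$ is weakly Pareto efficient among all outcomes. Changing the matrices by at most $\delta$ changes each of these quantities by at most $2\delta$.

The *window at time $t$* consists of the next $g(t)=1+\lfloor t/\ln(t+2)\rfloor$ rounds. Its outcome is the empirical distribution of joint actions in those rounds.

**Definition 2.** *(Cooperative)*

- An algorithm is *$\varepsilon$-secure* if the following holds in every game and seat, for all sufficiently large $t$. After every history of length $t$, and against every associate, its expected shortfall in the window at $t$ is at most $\varepsilon$.
- It is *$\varepsilon$-efficient* if the following holds in every tie-free game, for all sufficiently large $t$. After every history of length $t$, two copies produce an expected gap of at most $\varepsilon$ in the window at $t$.
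- It is *$\varepsilon$-cooperative* if it is both, and *cooperative* if this holds for every $\varepsilon>0$.

Recovery from arbitrary histories can be obtained by restarting. Suppose that an algorithm's expected shortfall from the first round vanishes uniformly over associates. Suppose also that its average self-play payoffs converge in probability to an efficient point determined by the game. Restart it at the square times. All but $O(\sqrt t)$ rounds of the window at $t$ then belong to complete runs, so the restarted algorithm is cooperative.

**Proposition 1.** *There is a cooperative algorithm $H$ in the minimal model. It restarts at the square times, and in each run it assigns itself a rank, first or second. In self play in a tie-free game, the two ranks differ with probability tending to one.*

The proof is in Appendix A. We can of course also use $H$ in the informed model.

To evaluate a whole play, divide time into consecutive windows starting at time 0. Let $x_t$ be the outcome of the window containing round $t$. The *long-run mean* of a function $f$ of outcomes is
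$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E f(x_t).$$
By convexity, a bound on the long-run mean shortfall also bounds the limiting expected shortfall of the overall average payoff.

### 2.3 Related Literature

*Efficiency in self play.* Aspiration learning [10] is the basis of the algorithms in [7]. Arieli and Babichenko [1] reach nearly efficient payoffs in generic two-player games. Marden, Young and Pao [13] maximize welfare in interdependent games. These efficiency guarantees assume that all players use the prescribed rule.

*Learning against a class of associates.* Powers and Shoham [14] and de Farias and Megiddo [8] optimize the learner's own payoff against suitable classes of associates. Goldreich, Juba and Sudan [9] construct universal communicators by enumeration, assuming that the partner is forgiving and that success can be sensed. We borrow enumeration and repeated trials from this work. Our contribution is to supply the missing test of success.

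*Impossibility of cooperation.* Loftin and Oliehoek [12] show that one cannot learn to cooperate with all adaptive partners when their recovery time is unrestricted. This is why Definition 2 fixes a time scale. The closest formulation to ours is that of Loftin, Bandyopadhyay and Çelikok [11]. They study no-regret partners with private payoffs that are compatible in self play. They show that these assumptions alone do not permit cooperation without prior data, and they learn from recorded interactions instead. We use no data, assume recovery, and replace no regret by security. Our target is the full Pareto frontier, which no-regret partners cannot reach in the prisoner's dilemma.

*Manipulation and payoff inference.* Studying the set of outcomes that can be induced against an algorithm follows the "menus" of Arunachaleswaran, Collina and Schneider [2]. Nearly zero-sum fake payoffs are used by Birmpas et al. [5] to deceive a Stackelberg leader, and Lemma 1 adapts that idea. Zhang et al. [18] recover the payoffs of no-regret learners using payments and signals. We know of no earlier result that identifies payoffs from security and self-play efficiency alone.

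## 3 What a Cooperative Associate Reveals

This section concerns only the geometry of outcomes. Throughout it, $w$ is tie-free and normalized to have minimum 0, attained at $a_*$, and maximum 1, attained at $a^*$. Let $v=v_2(w)$. Uniform play by either player shows that $0<v<1$. The letter $C$ denotes constants that depend only on $w$.

For $y\in[0,1]^A$, define
$$\varphi(y)=\max\{y\cdot x: x\in\Delta(A),\ w\cdot x=v\}.$$

### 3.1 Invented Payoffs

Our first lemma steers the associate in any chosen direction along its security level.

**Lemma 1.** *Let $y\in[0,1]^A$ and $0<\kappa\le\frac12$, and put $u'=(1-\kappa)(1-w)+\kappa y$. Every outcome $x$ satisfies*
$$y\cdot x\ \ge\ \varphi(y)-C\big(\kappa+D_{u',w}(x)/\kappa\big).$$

*Proof.* Take any $d>D_{u',w}(x)$. The minimax theorem gives $v_1(1-w)=1-v$, so $v_1(u')\ge(1-\kappa)(1-v)$. The two shortfall bounds give
$$v-d\le w\cdot x\le v+2\kappa+2d.$$
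Put $\lambda=(w\cdot x+d-v)/(1-v)$, so that $0\le\lambda\le(2\kappa+3d)/(1-v)$. We claim that
$$y\cdot x\ge\varphi(y)-\lambda-2d/\kappa.$$

This is trivial if $\lambda>1$. Otherwise, let $z$ attain $\varphi(y)$ and put $x'=(1-\lambda)z+\lambda a^*$. Then $w\cdot(x'-x)=d$ and $y\cdot x'\ge\varphi(y)-\lambda$. Since the gap of $x$ is less than $d$,
$$d>u'\cdot(x'-x)=-(1-\kappa)d+\kappa\,y\cdot(x'-x).$$
This proves the claim. Now let $d$ decrease to $D_{u',w}(x)$. □

An outcome with $w\cdot x\ge v$ gives $a_*$ weight at most $1-v$. The next lemma shows that every other joint action can be forced to have strictly more weight.

**Lemma 2.** *There is $c=c(w)>0$ with the following property. For every $a\ne a_*$ and $0<\kappa\le\frac12$, there is $u'\in[0,1]^A$ such that every outcome $x$ satisfies*
$$x(a)\ \ge\ 1-v+c-C\big(\kappa+D_{u',w}(x)/\kappa\big).$$

*Proof.* If $a=a^*$, take $u'=w$. The gap is then $1-w\cdot x\ge(1-x(a^*))/C$, so any $c\le v$ works.

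Otherwise let $\tau=w(a)\in(0,1)$, and define
$$h=\frac{(w-\tau)_+}{1-\tau},\qquad \gamma=v_2(h).$$
We have $h\le w$, with equality only at $a_*$ and $a^*$.

We first show that $\gamma<v$. Let $p$ be a strategy of player 1 with $w(p,j)\le v$ for every column $j$. If $h(p,j)<v$ for all $j$, we are done. Suppose instead that $h(p,j)=v$. Then $h=w$ at every entry of column $j$ in the support of $p$, so those entries belong to $\{a_*,a^*\}$. Both must occur, because $0<v<1$. Hence $j$ is the column of $a^*$, and it is the only column with equality. Moving a little probability from the row of $a^*$ to the row of $a_*$ makes every column pay less than $v$ under $h$. Thus $\gamma<v$.

Now put $u'=(1-\kappa)(1-h)+\kappa\mathbf 1_a$ and take $d>D_{u',w}(x)$. Since $v_1(u')\ge(1-\kappa)(1-\gamma)$, player 1's shortfall bound gives
$$h\cdot x\le\gamma+2\kappa+2d.$$
Let $\lambda=h\cdot x+d/(1-\tau)$. We claim that
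$$x(a)\ge1-\lambda-\frac{2d}{\kappa(1-\tau)}.$$

This is trivial if $\lambda>1$. Otherwise put $x'=(1-\lambda)a+\lambda a^*$. Since $w\le\tau+(1-\tau)h$, we have $w\cdot(x'-x)\ge d$. Therefore
$$d>u'\cdot(x'-x)=-\frac{(1-\kappa)d}{1-\tau}+\kappa\,(1-\lambda-x(a)),$$
which proves the claim.

Letting $d$ decrease gives $x(a)\ge1-\gamma-C(\kappa+D_{u',w}(x)/\kappa)$. Take $c$ to be the minimum of $v$ and the finitely many numbers $v-\gamma$. □

### 3.2 Recovering the Payoff Matrix

Given a nonempty finite set $X$ of outcomes, define an *estimate* $\hat w$ as follows. Choose $\hat a$ to minimize $\max_{x\in X}x(a)$, and put $\theta=1-\max_{x\in X}x(\hat a)$. If $\theta\in\{0,1\}$, let $\hat w=0$. Otherwise, put $\Lambda=4K/\min\{\theta,1-\theta\}$ and let $\hat w$ solve the linear program
$$\min\Big\{\sum_{a}y(a)+\Lambda\max_{x\in X}(\theta-y\cdot x)_+\ :\ y\in[0,1]^A,\ y(\hat a)=0\Big\}.\tag{1}$$
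The estimate uses nothing but $X$. In particular, it does not use the arrangement of $A$ into rows and columns.

**Lemma 3.** *Let $\mu=\min\{v,1-v\}$ and $\delta<\frac12\min\{c,\mu\}$. Suppose that*

- *(a) $w\cdot x\ge v-\delta$ for all $x\in X$;*
- *(b) for each $y\in[0,1]^A$, some $x\in X$ has $y\cdot x\ge\varphi(y)-\delta$;*
- *(c) for each $a\neq a_*$, some $x\in X$ has $x(a)\ge1-v+c-\delta$.*

*Then $\|\hat w-w\|\le24K\delta/\mu$, and every joint action has positive weight in some member of $X$.*

*Proof.* Since $w\cdot x\le1-x(a_*)$, condition (a) gives $x(a_*)\le1-v+\delta$ on $X$. Mixing $a_*$ with $a^*$ shows that $\varphi(\mathbf 1_{a_*})\ge1-v$. By (b), some $x\in X$ therefore has $x(a_*)\ge1-v-\delta$. Together with (c), this proves the last assertion and shows that
$$\hat a=a_*,\qquad|\theta-v|\le\delta,\qquad 2K/\mu\le\Lambda\le8K/\mu.$$

Let $z=\max_{x\in X}(\theta-\hat w\cdot x)_+$ and $e=z+2\delta$. Applying (b) to $y=1-\hat w$ gives
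$$\min\{\hat w\cdot x:x\in\Delta(A),\ w\cdot x=v\}\ge\theta-z-\delta\ge v-e.$$
By linear programming duality, there is a real $\lambda$ with
$$\hat w(a)\ge v-e+\lambda\,(w(a)-v)\quad\text{for all }a.$$
At $a_*$ this yields $\lambda\ge1-e/v$. At $a^*$ it yields $\lambda\le1+e/(1-v)$. Consequently,
$$\hat w(a)-w(a)\ge-e+(\lambda-1)(w(a)-v)\ge-e/\mu.\tag{2}$$

The matrix $w$ is feasible in (1), and its penalty is at most $2\Lambda\delta$. Hence
$$\sum_a(\hat w(a)-w(a))+\Lambda z\le2\Lambda\delta.\tag{3}$$
By (2), the sum in (3) is at least $-\Lambda e/2$, so $z\le6\delta$. Every entry of $\hat w-w$ is therefore at least $-8\delta/\mu$, while their sum is at most $16K\delta/\mu$. The bound follows. □

## 4 The SCOUT Algorithm

Fix an information model, a countable family $\mathcal B$ of algorithms in that model, and $\eta>0$. Members of $\mathcal B$ need not be cooperative. SCOUT operates in the same model.

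### 4.1 The Library

A *recoding* is either the identity or a step function $f:[0,1]\to[0,1]$ with finitely many rational breakpoints and rational values. To run an algorithm under a recoding, replace every payoff that it would be shown by its image under $f$. This includes the payoffs in the past history and, in the informed model, the entries of its matrix.

The *library* $\sigma_1,\sigma_2,\dots$ lists all members of $\mathcal B\cup\{H\}$ under all recodings, starting with $\sigma_1=H$.

If $u$ is tie-free, every rational matrix $u'$ equals $f(u)$ for some recoding $f$. Thus, for every $B\in\mathcal B\cup\{H\}$, some library entry behaves exactly as $B$ would with matrix $u'$. The learner does not need to know which entry this is.

### 4.2 Safe Strategies

At the start of each window, SCOUT has a finite set of *candidates* for its own matrix. In the informed model, the only candidate is $u$. In the minimal model, the candidates are all matrices with one row per action and at least two columns such that:

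- each row contains every payoff received so far with that action;
- every other entry equals 1;
- no column occurs more than twice.

A library entry is *safe* if, in every candidate and against every associate, playing it from the current history gives an expected shortfall of at most $\eta$ in the coming window. This condition depends only on information that SCOUT has.

Only finitely many candidates can ever arise in a given game, and SCOUT's own history is possible in each current candidate. Hence an $\eta$-secure algorithm, run on the true payoffs, is safe in all sufficiently late windows.

### 4.3 Testing and Satisficing

SCOUT repeats the phase shown in Algorithm 1. Its last step is a satisficing rule in the spirit of [7, 10], applied to strategies: keep a strategy until it disappoints.

---

**Algorithm 1: A phase of SCOUT starting at time $t$.** Let $r=2+\lfloor\ln\ln(t+3)\rfloor$.

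1. **Rank.** Play $H$ for one window. Take the rank from its last complete run, or rank first if there was none.

2. **Test.** This step has two halves of $r^3$ windows each. In the half given by the rank, play each of $\sigma_1,\dots,\sigma_r$ for $r^2$ consecutive windows. Let $x^k$ be the mean of the window outcomes under $\sigma_k$. In the other half, play $H$.

3. **Estimate.** Compute $\hat w$ from $X=\{x^1,\dots,x^r\}$. The *score* of a later window in this phase is $\operatorname{gap}_{u,\hat w}$ of its outcome.

4. **Satisfice.** Set $k=1$. For each of the next $r^5$ windows:
   - A. While $k\le r$ and $\sigma_k$ is unsafe or disappointing, increase $k$. Here $\sigma_k$ is *disappointing* if its $n$ windows so far in this step have total score greater than $n\eta/2+r^3$.
   - B. Play $\sigma_k$ if $k\le r$, and play $H$ otherwise.

---

In the minimal model, SCOUT uses the (action, payoff) pairs that it has seen in place of $A$. It sets $\hat w=0$ on pairs first seen after Step 3. In a tie-free game, once every joint action has occurred, these pairs are just new names for the joint actions.

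The schedule of windows and phases is deterministic. Since $r^5=o(\ln t)$, a phase lasts $o(t)$ rounds, and its windows have equal lengths up to a factor $1+o(1)$. Steps 1 and 2 take a vanishing fraction of it. To bound a long-run mean, it therefore suffices to bound the expected mean over the windows of Step 4 in late phases.

## 5 Properties of SCOUT

All results in this section hold in both information models.

### 5.1 Security

**Theorem 1.** *In every two-player game and against every associate, SCOUT's long-run mean shortfall is at most $\eta$.*

*Proof.* In Step 4, SCOUT plays either $H$ or a safe strategy. Proposition 1 covers $H$. In the informed model, the definition of safety covers the rest.

In the minimal model, consider a window played with a safe strategy. Obtain $u^+$ from $u$ by raising to 1 every entry whose (action, payoff) pair has not yet been seen. Apart from repeated columns, which are irrelevant, $u^+$ is a candidate. Also, $v_1(u^+)\ge v_1(u)$.

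Play in $u$ and in $u^+$ can be coupled to agree until a new pair appears. The event that no new pair appears therefore contributes at most $\eta$ to the expected shortfall. At most $K$ windows contain a new pair, and these cover $o(T)$ of the first $T$ rounds. □

### 5.2 Efficiency

Let $\rho=\max w-\min w$, and let $\bar w=(w-\min w)/\rho$ be the normalized matrix of the associate. Since $\rho\le1$, for every $u'$ we have
$$\operatorname{gap}_{u',w}\le\operatorname{gap}_{u',\bar w}\le\operatorname{gap}_{u',w}/\rho,\qquad D_{u',\bar w}\le D_{u',w}/\rho.\tag{4}$$

**Theorem 2.** *For every tie-free two-player game there are $\varepsilon_0,C>0$ with the following property. Suppose that, during SCOUT's tests, the associate plays an $\varepsilon$-cooperative algorithm $B\in\mathcal B\cup\{H\}$, where $0<\varepsilon\le\varepsilon_0$. Then, with probability tending to one over the phases, every joint action occurs in the tests and*
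$$\|\hat w-\bar w\|\le C\sqrt\varepsilon.$$

*Proof.* We apply Section 3 to $\bar w$ with $\kappa=\sqrt\varepsilon$. Fix a finite $\kappa$-net of $[0,1]^A$. List the matrices $u'$ given by Lemma 1 for the points of this net, together with those given by Lemma 2. For each listed $u'$, choose a rational tie-free matrix $u''\in[0,1]^A$ within distance $\varepsilon$.

The library contains a copy of $B$ that behaves as if its matrix were $u''$. Since the list is finite, all these copies are tested in every late phase.

Such a test is self play of $B$ in the tie-free game $(u'',w)$. Whatever the earlier history, each of its windows has conditional expected defect $D_{u'',w}$ at most $3\varepsilon$. By Azuma's inequality, the mean defect over the $r^2$ windows exceeds $3\varepsilon+r^{-1/2}$ with probability at most $e^{-r/2}$. Outside this event, and for large $r$, (4) bounds the mean of $D_{u',\bar w}$ by $6\varepsilon/\rho$.

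The inequalities in Lemmas 1 and 2 are affine in $x$ and in the defect, so we may average them over a test. They give conditions (b) and (c) of Lemma 3 with $\delta=O(\sqrt\varepsilon)$. Condition (b) extends from the net to all $y$, because $\varphi(y)$ and $y\cdot x$ are 1-Lipschitz in $y$.

Finally, $B$ is $\varepsilon$-secure against every library entry. By Azuma's inequality and a union bound, its mean shortfall is at most $\varepsilon+r^{-1/2}$ in all $r$ tests, except with probability $re^{-r/2}$. For large $r$, this gives (a) with $\delta=2\varepsilon/\rho$. Lemma 3 completes the proof. □

We can now prove the main result.

**Theorem 3.** *For every tie-free two-player game there is $\varepsilon>0$, depending only on the game and on $\eta$, such that SCOUT has long-run mean gap at most $\eta$ with every $\varepsilon$-cooperative member of $\mathcal B$. In particular, this holds with every cooperative member. Two copies of SCOUT also have long-run mean gap at most $\eta$ in every such game.*

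*Proof.* Choose $\varepsilon\le\varepsilon_0$ so that $C\sqrt\varepsilon\le\eta/16$ and $\varepsilon/\rho\le\eta/4$. Let the associate be an $\varepsilon$-cooperative $B\in\mathcal B$.

Condition on the conclusion of Theorem 2 in a late phase. Every score is then within $\eta/8$ of $\operatorname{gap}_{u,\bar w}$.

Let $\sigma_{k^*}$ be $B$ run on the true payoffs. In late phases, $k^*\le r$ and $\sigma_{k^*}$ is always safe. Any window played with it is self play of $B$. By (4), its conditional expected score is at most $\varepsilon/\rho+\eta/8<\eta/2$.

For $\sigma_{k^*}$ to become disappointing, a martingale with at most $r^5$ increments, each bounded by 1, must exceed $r^3$. By the maximal form of Azuma's inequality, this has probability at most $e^{-r/2}$. With probability $1-o(1)$, the index $k$ therefore never passes $k^*$.

Any library entry played for $n$ windows in Step 4 has total score at most $n\eta/2+r^3+1$, since it was not disappointing before its last window. The mean score in Step 4 is thus at most
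$$\frac\eta2+\frac{r(r^3+1)}{r^5}.$$
By (4), the mean true gap is at most $\eta/2+\eta/8+o(1)$. Exceptional events add $o(1)$ to its expectation. This proves the claim for $B$.

Now consider two copies of SCOUT. By Proposition 1, their ranks differ with probability $1-o(1)$. In that case each is playing $H$ while the other tests, so Theorem 2 makes both estimates accurate.

Both copies begin Step 4 with $\sigma_1=H$, which is safe. As long as neither has abandoned it, each has conditional expected score below $\eta/2$. The same martingale bound shows that, with probability $1-o(1)$, neither abandons it. The bound on the gap follows as before. □

### 5.3 Robustness and Evolutionary Stability

Crandall and Goodrich observed that their secure and efficient algorithm resists invasion by several standard learners in random games. Lemma 1 shows that, in a fixed game, cooperative algorithms are vulnerable to a different invader, which is a disguised copy of themselves.

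**Corollary 1.** *Let $B$ be cooperative, let the two-player game be tie-free, and let $\delta>0$. Some recoding of $B$ earns against $B$, in expectation in every late window, at least*
$$\max\{u\cdot x:w\cdot x=v_2(w)\}-\delta.$$
*In particular, no cooperative algorithm is a best response to itself in a symmetric prisoner's dilemma with the seats assigned at random.*

*Proof.* Apply Lemma 1 to $\bar w$ with $y=u$ and a small $\kappa$. Approximate $u'$ by a rational tie-free matrix whose distance from $u'$ is much smaller than $\kappa^2$. Since $B$ is cooperative, the expected defect in late windows is at most $\kappa^2$. This proves the first claim.

In a prisoner's dilemma with payoffs $T>R>P>S$, the maximin value is $P$. The mean of the two self-play payoffs is at most $m=\max\{R,(T+S)/2\}$. Mix an outcome paying $(m,m)$ with the outcome paying $(T,S)$ until the associate receives $P$. The result pays the invader strictly more than $m$. □

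Related forms of manipulation appear in [5, 6, 15, 16, 17]. Here the same vulnerability is what allows SCOUT to learn the associate's payoffs.

## 6 Limits of Cooperation with Strangers

We now show that three hypotheses of Theorem 3 cannot be dropped in the informed model. With three players, the gap takes a minimum over all players, and a player's maximin value is its guarantee against all joint actions of the others.

**Theorem 4.** *In the informed model, each setting below contains algorithms $B^0,B^1$, games $G^0,G^1$ with the same payoffs for player 1, and a constant $c_0>0$ with the following property. Every strategy of player 1 has, for some $j\in\{0,1\}$, long-run mean of $\max\{\operatorname{gap},s_1\}$ at least $c_0$ when its associates run $B^j$ in $G^j$.*

1. *There are two players and $G^0,G^1$ are tie-free. The algorithms have vanishing defect in self play, but are secure only with respect to the pure-strategy maximin value.*
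2. *There are two players and ties are allowed. The algorithms are secure and efficient in all games.*
3. *There are three players and $G^0,G^1$ are tie-free. The algorithms are secure and efficient in all games.*

*Proof.* In each setting, we give a polytope $M$ of outcomes and a stationary strategy $q$ for the associates such that:

- (i) $M$ contains $p\otimes q$ for every $p\in\Delta(A_1)$, and every outcome in $M$ gives the associates their required security levels in both games.
- (ii) For each $j$ and each replacement $u'$ of player 1's matrix in $G^j$, some outcome in $M$ has zero defect.
- (iii) No outcome in $M$ has $s_1=0$ and zero gap in both $G^0$ and $G^1$.

We first show that these conditions suffice. Start from the informed version of $H$ described at the end of Appendix A, and modify it to obtain $B^j$.

An associate whose matrix is its matrix in $G^j$ sends a flag instead of that matrix. The flag is the same for both $j$, and copies of $B^j$ read it as the matrix it replaces. If all associates send the flag, player 1 announces an outcome, and the players schedule the nearest point of $M$. A copy of $B^j$ in seat 1 announces a rounding of a fixed outcome given by (ii). If player 1 leaves the schedule, the associates play $q$ for the rest of the run.

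All players retain the safeguard of $H$, except that flagged associates in setting 1 use the pure-strategy value in it. Suppose that all associates run $B^j$ in $G^j$. By (i) and Azuma's inequality, their safeguards fire in a run of length $n$ with probability $e^{-\Omega(n^{1/3})}$, whatever player 1 does. Disable the safeguards of flagged associates until a run so late that the total probability of firing is below $1/4$. The algorithms then have the stated properties, which concern only late windows.

Until a safeguard fires, the associates behave identically in $G^0$ and $G^1$. We can therefore couple the two plays to coincide forever with probability at least $1/2$. By (i), the expected distance from a window outcome to $M$ tends to zero on this event. By (iii) and compactness, the sum over the two games of $\max\{\operatorname{gap},s_1\}$ has a positive lower bound on $M$. The conclusion follows.

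It remains to give the examples. Condition (iii) survives small perturbations of the payoffs, again by compactness.

*Setting 1.* Let
$$u=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad w^0=\begin{pmatrix}1&0\\0.2&0.9\end{pmatrix},\qquad w^1=\begin{pmatrix}1&0.2\\0&0.9\end{pmatrix}.$$
Let $q$ be uniform, and let $M$ consist of the outcomes with weight at least $1/4$ on the diagonal.

The associate's pure-strategy value is $0.2$, and $M$ pays it at least $0.225$. This gives (i).

Against $q$, a maximin strategy of $u'$ gives the associate at least $0.45$. Take an efficient outcome that has no shortfall and is at least as good for the associate. Such an outcome exists: maximize $u'$ subject to the associate receiving both $0.45$ and its mixed value. Since $w^j$ is at most $0.2$ off the diagonal, this outcome lies in $M$. This gives (ii).

If $x\in M$ and $s_1(x)=0$, then $x$ has positive weight on the diagonal and on some off-diagonal entry. That entry pays the associate 0 in one of the two games. In that game, move its weight to the other off-diagonal entry, and move a much smaller weight off the diagonal. Both players gain, which proves (iii). Finally, perturb $u$ to make it tie-free.

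*Setting 2.* Stack two $3\times3$ blocks to form a $6\times3$ game with the following payoffs.

| Type | Entries | $u$ | $w^0$ | $w^1$ |
|---|---|---|---|---|
| I | diagonals of both blocks | 0 | 1 | 1 |
| II | rest of the upper block | 0.9 | 0 | 2/3 |
| III | rest of the lower block | 1 | 2/3 | 0 |

Both matrices $w^j$ have value $1/3$. Let $q$ be uniform and let
$$M=\{x:w^0\cdot x\ge1/3,\ w^1\cdot x\ge1/3\}.$$
Then (i) holds.

For (ii), by symmetry take $j=0$. An outcome $x$ that maximizes $u'$ subject to $w^0\cdot x\ge1/3$ has zero defect. If the constraint is tight, then $x\in M$, because $w^0+w^1\ge2/3$.

Otherwise, $u'$ attains its global maximum at an entry $a$ of type I or III. In the first case, use $a$. In the second case, let $b$ be the best type I entry for $u'$, and use $\frac23a+\frac13b\in M$. This outcome pays player 1 at least what any row earns against $q$, so it has no shortfall. Any outcome better for the associate puts weight greater than $1/3$ on type I, and so cannot be better for player 1. This proves (ii).

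For (iii), efficiency in $G^0$ excludes type II, which type III strictly dominates. Efficiency in $G^1$ excludes using both I and III, because II strictly dominates their equal mixture. An outcome using only type III is outside $M$. An outcome using only type I gives player 1 a positive shortfall.

*Setting 3.* Add to Setting 1 a third player with actions *on* and *off*. Player 1's payoffs do not depend on this action. Both associates receive $w^j$ when it is on, and 0 when it is off. Their mixed maximin values are now 0.

Under $q$, player 2 plays uniformly and player 3 plays on. Let $M$ require weight at least $1/4$ on diagonal entries with on. Then $M$ pays both associates at least $0.225$, which gives (i).

For (ii), take an efficient outcome weakly dominating the product of a maximin strategy of $u'$ with $q$. It pays both associates at least $0.45$, so its weight on diagonal entries with on exceeds $0.3$.

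The argument for (iii) is as in Setting 1, with the weight moved to an entry with on. The numerical bounds used for (i) and (ii) have slack, so all three matrices can be perturbed to be tie-free. □

## 7 Conclusions and Future Work

In tie-free two-player games, security and efficiency in self play have a consequence beyond self play. If an algorithm recovers both properties after any history, then its behavior determines its payoffs. One secure learner can therefore cooperate with all such algorithms in a countable family, even in the minimal information environments of [7].

The result does not cover the SALT algorithm of [7], whose security guarantee is for the pure-strategy value. Theorem 4 shows that, for informed associates, this weaker guarantee is not enough in general.

Three questions remain open. First, SCOUT searches a library, and it would be useful to find natural classes of associates for which the tests can be completed quickly. Second, recoding uses exact payoffs, so noise calls for a different way to pose as a copy. Third, our counterexamples use informed associates, and we do not know whether they have counterparts in the minimal model.

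## Appendix A

We prove Proposition 1. Announcing payoffs through actions and falling back on a safe rule is a standard construction; see, for example, [11]. We use the following result of Auer et al. [4]. With $m$ actions and a horizon of at most $n$ rounds, Exp3.P has regret $O(\sqrt{mn\ln(mn)})$ with probability at least $1-1/n$, using only its own payoffs.

The algorithm $H$ restarts at the square times. In a run of length $n$, put $L=\lceil n^{1/5}\rceil$. A player with $m$ actions does the following until the run ends.

1. **Sample.** Play $L$ blocks of $L$ rounds. For each block, toss a fair coin. On heads, hold one uniformly chosen action. On tails, choose actions independently and uniformly, and record the vector of their average payoffs, using 1 for an unplayed action. Let $V=\max_p\min_z p\cdot z$, where $z$ ranges over the recorded vectors, and let $V=1$ if there are none. Call a recorded vector a *column* if every action was played in its block and always returned the same payoff.

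2. **Announce.** For $L$ rounds, play $1,2,\dots,m,m,\dots$ Use the payoffs received to order the columns. Then, in $L^2$ rounds, use actions 1 and 2 as bits to send a random $L$-bit number and the player's matrix rounded to within $2^{-L}$. Read the associate's bits from the payoffs. The player with the larger number ranks first.

3. **Agree.** Maximize the sum of the rounded payoffs, subject to each player receiving at least the value of its rounded matrix minus $2^{1-L}$. Break ties by a fixed rule, using the ranks to order the players. Play the resulting outcome by a fixed schedule whose counts stay within $K$ of their targets.

The *safeguard* is as follows. If Step 2 or 3 cannot be carried out, or if the first $\ell$ rounds of Step 3 pay less than $\ell V-n^{2/3}$ in total, run Exp3.P for the rest of the run. The default rank is first.

*Security.* By Azuma's inequality and a union bound, with probability $1-o(1)$ every recorded vector is within $o(1)$ of the player's payoff vector against the associate's empirical distribution in that block. This holds uniformly over associates. On this event, $V$ is at least the player's maximin value minus $o(1)$.

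Steps 1 and 2 take $o(n)$ rounds. The safeguard and the regret bound limit the remaining deficit to $o(n)$. Hence the expected shortfall in a complete run tends to zero. All but $O(\sqrt t)$ rounds of the window at $t$ belong to complete runs, so $H$ is $\varepsilon$-secure for every $\varepsilon>0$.

*Efficiency.* Consider self play in a tie-free game. With probability $1-o(1)$, each player records every true column. It also records no false column, since every joint action occurs in each block where both players randomize. Each player then knows its matrix up to the order of the columns, can read the associate's actions, and has $V$ at most its maximin value.

Step 2 succeeds for large $n$, except when the random numbers coincide, which has probability $2^{-L}$. The agreed outcome has shortfalls at most $2^{2-L}$, so the safeguard does not fire.

Let $F$ be the set of outcomes that maximize $(u+w)\cdot x$ among those with no shortfall. This set is nonempty, compact and convex, and its members have zero gap. Every member is feasible in Step 3. The agreed outcome therefore has total payoff at least that of $F$ minus $O(2^{-L})$. By compactness, its distance from $F$ tends to zero. By convexity, so does the expected distance of a window outcome from $F$. Thus $H$ is $\varepsilon$-efficient for every $\varepsilon>0$. □

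In the informed model, omit Step 1, use the seats as ranks, let $V$ be the true maximin value, and replace Exp3.P by a maximin strategy. The same proof then gives security and efficiency in all games, with or without ties, for any number of players. This is the version used in Section 6.
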